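# An Analysis of the Inner Dimension Required for Exact Nonnegative Matrix Factorization with a Positive Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract** Multiplicative update rules for nonnegative matrix factorization are usually modified so that every variable is at least a positive constant $\epsilon$. This paper studies how many components are then needed to represent a positive matrix exactly. We first give a family of rank-three matrices, with $N$ rows and columns in total and nonnegative rank at most $2\log_2N$. For almost all of them, the required number is $\Theta(N^{1/3}+\sqrt{N/\log(1/\epsilon)})$ whenever $\epsilon\le N^{-C}$, where $C$ is an absolute constant. We next consider all positive matrices that have a nonnegative factorization with $r$ components and nonzero entries in $[1,2^r]$. For $\epsilon\le2^{-Cr}$, the worst-case number is shown to be $2^{r/2+o(r)}$ if and only if $\log(1/\epsilon)=2^{o(r)}$. Finally, every positive matrix of nonnegative rank $r$ is shown to have a strictly positive factorization with $O(2^{0.49r})$ components.

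**Keywords** Nonnegative matrix factorization · Multiplicative update rule · Nonnegative rank · Strict rank

**Mathematics Subject Classification (2010)** 15A23 · 90C30 · 68Q17

## 1 Introduction

Nonnegative matrix factorization (NMF) represents a nonnegative matrix, exactly or approximately, as a sum of nonnegative rank-one components. The number of components is called the inner dimension. Among the standard algorithms for NMF are the multiplicative update rules of Lee and Seung [9], which Yang and Oja [15] extended to eleven error functions.

These rules may be undefined when some variables vanish. Gillis and Glineur [4] therefore proposed to raise every variable that falls below a constant $\epsilon>0$ to $\epsilon$. Takahashi and Hibi [12] proved the global convergence of two rules modified in this way. Takahashi, Katayama, Seki and Takeuchi [13] then gave a unified analysis, in which three scale-invariant error functions receive an additional regularization term.

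The modification changes the feasible region as well as the algorithm. In particular, a positive matrix with an exact NMF may have no exact factorization of the same inner dimension in the new region. The user can respond by decreasing $\epsilon$ or by adding components. It is therefore natural to ask *how many components are needed to restore an exact factorization, and how this number depends on $\epsilon$.*

In this paper, we show that the number can be exponentially large even for matrices of rank three. For almost all members of a family of squared distance matrices, and all polynomially small $\epsilon$, we determine it up to a constant factor. It decreases like $(\log(1/\epsilon))^{-1/2}$ until it reaches the cube root of the matrix size, and then stops decreasing. For general matrices of nonnegative rank $r$ with suitably scaled factors, we prove that $O(2^{r/2})$ components suffice when $\epsilon\le 2^{-Cr}$. We also prove that the exponent $1/2$ can be lowered exactly when $\epsilon$ is doubly exponentially small in $r$.

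Section 2 introduces the modified problem and the quantity to be studied. Section 3 states and proves the main results. Section 4 applies them to the multiplicative update rules, and Section 5 gives conclusions and remaining problems.

## 2 NMF and Modified Optimization Problem

### 2.1 NMF Optimization Problem

Let $X$ be an $m\times n$ positive matrix. NMF with inner dimension $s$ minimizes an error function $D(W,H)$ over $W\in\mathbb R_+^{m\times s}$ and $H\in\mathbb R_+^{s\times n}$. We allow any $s\ge1$. The least inner dimension of an exact nonnegative factorization of $X$ is its nonnegative rank, $\operatorname{rank}_+X$.

We write $J$ for an all-ones matrix, $\odot$ for the entrywise product, and $\|\cdot\|_{\max}$ for the largest absolute entry. Matrix inequalities are entrywise. The bracket $[\,\cdot\,]$ around a condition is $1$ if the condition holds and $0$ otherwise. Logarithms are to base two, and all implied constants are absolute.

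### 2.2 Modified Optimization Problem

The modified rules of [4, 12, 13] minimize $D$ over
$$\mathcal F_\epsilon^s=\{(W,H)\in\mathbb R^{m\times s}\times\mathbb R^{s\times n}\mid W\ge\epsilon J,\ H\ge\epsilon J\}.$$

**Definition 1 ($\epsilon$-Rank)** The $\epsilon$-rank of $X$, denoted by $\operatorname{rank}_\epsilon X$, is the least $s$ such that $WH=X$ for some $(W,H)\in\mathcal F^s_\epsilon$. It is $\infty$ if there is no such $s$.

For all sufficiently small $\epsilon$, this number equals the *strict rank* $\operatorname{rank}_{++}X$, the least inner dimension of a factorization with positive factors.

### 2.3 Reduction to Shifted Matrices

We relate the $\epsilon$-rank to $\operatorname{rank}_+(X-\delta J)$, using the following standard fact.

**Lemma 1** A nonempty finite family of vectors whose span has dimension at most $d$ contains $d$ members, possibly repeated, such that every member is a linear combination of them with coefficients in $[-1,1]$.

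*Proof* Choose from the family a basis of the span with maximum volume, and apply Cramer's rule. □

**Lemma 2** Let $X\ge J$, $\operatorname{rank}X\le k$ and $0<\epsilon\le1$. If some $(W,H)\in\mathcal F_\epsilon^s$ satisfies $\|X-WH\|_{\max}\le\eta:=\epsilon/(4(s+k))$, then
$$\operatorname{rank}_+\left(X-\tfrac{\epsilon}{4}J\right)\le3s+2k+2.$$

*Proof* Let $a_i$ be the $i$-th row sum of $W$ and $b_j$ the $j$-th column sum of $H$. Then $a_i+b_j\ge2\sqrt{(WH)_{ij}}\ge1$ and $a_i+b_j\ge2s\epsilon$. We have
$$(WH)_{ij}-\tfrac\epsilon2=\big((W-\epsilon J)(H-\epsilon J)\big)_{ij}+\big(\epsilon(a_i+b_j)-s\epsilon^2-\tfrac\epsilon2\big).$$
The last term is nonnegative. It is a function of $i$ plus a function of $j$, so its nonnegative rank is at most two. Thus $\operatorname{rank}_+(WH-\frac\epsilon2J)\le s+2$.

Applying Lemma 1 to the rows of $X-WH$, we write this matrix as a sum of $s+k$ matrices $pq^{\mathrm T}$ with $\|p\|_{\max}\le1$ and $\|q\|_{\max}\le\eta$. Each of them satisfies
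$$\eta J+pq^{\mathrm T}=\tfrac12(\mathbf 1+p)(\eta\mathbf 1+q)^{\mathrm T}+\tfrac12(\mathbf 1-p)(\eta\mathbf 1-q)^{\mathrm T}.$$
Hence $\operatorname{rank}_+(\frac\epsilon4J+X-WH)\le2(s+k)$. Adding the two factorizations proves the lemma. □

**Lemma 3** Let $0<\delta\le1\le\sigma$, $X\le\sigma^2J$ and $s\ge1$. If $X-\delta J$ is nonnegative and has nonnegative rank at most $s$, then $\operatorname{rank}_\epsilon X\le s+2$ for all $0<\epsilon\le\delta/(5s\sigma)$.

*Proof* Write $X-\delta J=UV$ with nonnegative factors of inner dimension $s$. We may scale each column of $U$ and the corresponding row of $V$ to have the same largest entry, which is then at most $\sigma$. We have
$$X=(U+\epsilon J)(V+\epsilon J)+p\mathbf 1^{\mathrm T}+\mathbf 1q^{\mathrm T},$$
where $p_i=(\delta-s\epsilon^2)/2-\epsilon\sum_lU_{il}$ and $q_j=(\delta-s\epsilon^2)/2-\epsilon\sum_lV_{lj}$. Since $\epsilon\le1$, both $p_i$ and $q_j$ are at least $(\frac52-\frac12-1)s\sigma\epsilon\ge\epsilon$. □

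## 3 Inner Dimension Required by the Modified Problem

### 3.1 Problem Setting and Main Results

Our lower bound applies to submatrices of any matrix of the following kind.

**Assumption 1** $M$ is an $N\times N$ matrix of rank at most $2\log N$. Its diagonal entries are zero, and its other entries belong to $[1,N^2]$.

For a nonempty proper subset $\mathcal E$ of the index set, let $M_{\mathcal E}$ be the positive submatrix with rows in $\mathcal E$ and columns outside $\mathcal E$. We use two examples, both of which satisfy Assumption 1 for large $N$.

1. The *distance matrix* has $N=2^p$ and $M_{xy}=(x-y)^2$ for $1\le x,y\le N$. Its rank is at most three. Its nonnegative rank is at most $2\log N$ (see Lemma 4).
2. The *set-difference matrix* is indexed by the $N=\binom r{\lfloor r/2\rfloor}$ subsets of $\{1,\dots,r\}$ of size $\lfloor r/2\rfloor$, and $M_{AS}=|A\setminus S|$. It is a product of two $0/1$ matrices with inner dimension $r$, formed by the indicator vectors of $A$ and of the complement of $S$.

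For $0<\epsilon\le1$, define
$$\Phi(N,\epsilon)=N^{1/3}+\sqrt{\frac{N}{\log(N/\epsilon)}}\,.$$

**Theorem 1** Let $N$ be sufficiently large and let $M$ satisfy Assumption 1. Then all but at most $(N+3)2^{N/2}$ of the $2^N$ subsets $\mathcal E$ have the following property. For every $0<\epsilon\le1$, every $s\le\Phi(N,\epsilon)/30$ and every $(W,H)\in\mathcal F^s_\epsilon$,
$$\|M_{\mathcal E}-WH\|_{\max}>\epsilon/\sqrt N .$$
In particular, $\operatorname{rank}_\epsilon M_{\mathcal E}>\Phi(N,\epsilon)/30$.

For the distance matrix, this bound on the $\epsilon$-rank is sharp.

**Theorem 2** There is a constant $C$ such that, for the distance matrix, every nonempty proper subset $\mathcal E$ and every $0<\epsilon\le N^{-C}$, we have $\operatorname{rank}_\epsilon M_{\mathcal E}=O(\Phi(N,\epsilon))$.

For general matrices we must fix a scale, because the $\epsilon$-rank is not scale invariant.

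**Assumption 2** $X$ is positive and $X=UV$, where the inner dimension is $r$ and all entries of $U$ and $V$ belong to $\{0\}\cup[1,\kappa]$.

**Theorem 3** There is a constant $C\ge1$ such that the following statements hold whenever $X$ satisfies Assumption 2 and $L:=\log(1/(\kappa\epsilon))\ge Cr$.

1. $\operatorname{rank}_\epsilon X=O(2^{r/2})$.
2. $\operatorname{rank}_\epsilon X=O(r^22^{r/2}L^{-1/26}+2^{0.49r})$.
3. Suppose in addition that, for some $k$, every row of $U$ has at most $r-k$ zeros and every column of $V$ has at most $k$ zeros. Then $\operatorname{rank}_\epsilon X=O(2^{r/2}L^{-1/2}+2^{r/3})$.

Let $\omega(r,\epsilon)$ be the largest $\epsilon$-rank of a matrix satisfying Assumption 2 with $\kappa=2^r$.

**Corollary 1** Let $r\to\infty$, and let $\lambda=\log(1/\epsilon)\ge(C+1)r$, where $C$ is the constant in Theorem 3. Then
$$\Omega\big(r^{-1/4}(2^{r/2}\lambda^{-1/2}+2^{r/3})\big)\le\omega(r,\epsilon)\le O\big(\min\{2^{r/2},\ r^22^{r/2}\lambda^{-1/26}+2^{0.49r}\}\big).$$
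Consequently, $\omega(r,\epsilon)=2^{r/2+o(r)}$ if and only if $\lambda=2^{o(r)}$. Moreover, every positive matrix of nonnegative rank $r$ has strict rank $O(2^{0.49r})$.

*Proof* For the lower bound, apply Theorem 1 to the set-difference matrix, for which $N=\Theta(2^r/\sqrt r)$. The upper bound follows from Theorem 3 because $L\ge\lambda/2$. For the last statement, note that a positive multiple of the given matrix satisfies Assumption 2 for some $\kappa$, and let $\epsilon\to0$. □

The set-difference matrix satisfies the additional condition in the third part of Theorem 3. That part is therefore sharp up to a factor $O(r^{1/4})$.

### 3.2 Relation to Existing Work

The results of [4, 12, 13] concern a fixed inner dimension. In the same setting, Hien and Gillis [5, Proposition 1] showed that the lower bound increases the optimal I-divergence by at most a data-dependent multiple of $\epsilon$ for small $\epsilon$. Theorem 1 is complementary. It shows that a residual proportional to $\epsilon$ can persist until exponentially many components have been added.

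The closest work comes from computational complexity. Hrubeš [7] studied $\min_{\delta>0}\operatorname{rank}_+(X-\delta J)$ and the closely related strict rank. He connected them with linear programs that separate the ones of a Boolean function from its zeros. Lemmas 2 and 3 are quantitative versions of the relation between these two ranks. Hrubeš and Talebanfard [8] proved that the worst-case size of such a program, for a function of $p$ variables, is between $2^{(1-o(1))p/3}$ and $O(2^{p/2})$. The existence of an exponential gap between strict and nonnegative rank follows from this line of work, and we do not claim it as new.

Our results differ in two respects. First, they determine the dependence on $\epsilon$, which disappears when one minimizes over $\delta$. Second, Theorem 3 treats arbitrary factors. This requires the one-sided matrix $|A\setminus S|$, which corresponds to monotone programs, whereas [8] corresponds to the Hamming distance. We know of no earlier bound with exponent below $1/2$ in the one-sided case.

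Several techniques are borrowed. Theorem 1 combines sign-pattern counting, as in [8], with the rounding argument of Rothvoß [11]. Lemma 4 is the reflection construction of [3, 6]. Splitting the coordinates into two parts, as in Lemmas 5 and 6, follows [8]. Storing many bits in one real number is familiar from VC-dimension bounds [2]. Comparing two sets through their sizes in blocks is related to the method of Liu and Vaikuntanathan [10].

### 3.3 Proof of Theorem 1

We use the following result in the form stated in [8, Theorem 10].

**Theorem 4 (Warren [14], Alon [1])** A list of $q$ real polynomials of degree at most $d\ge1$ in $v\le2q$ variables takes at most $(8edq/v)^v$ sign patterns in $\{-1,0,1\}^q$.

Let $k=\lfloor2\log N\rfloor$ and write $M_{xy}=\langle a_x,b_y\rangle$ with $a_x,b_y\in\mathbb R^k$. For $d\ge k+2$ and $\delta>0$, call $\mathcal E$ *$(d,\delta)$-simple* if $M_{\mathcal E}-\delta J$ has a nonnegative factorization with inner dimension $d'=d-k-1$. We show that few subsets are simple.

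Given such a factorization, we may scale it so that
$$M_{xy}-\delta=\langle u_x,v_y\rangle,\qquad u_x\in[0,1]^{d'},\quad v_y\in[0,N^2]^{d'}\qquad(x\in\mathcal E,\ y\notin\mathcal E).$$
For any index $z$ and any vector $u$, the residual
$$\rho_y(z,u)=M_{zy}-\delta-\langle u,v_y\rangle$$
is a linear function of $(b_y,1,v_y)\in\mathbb R^d$. By Lemma 1 there are $y_1,\dots,y_d\notin\mathcal E$ such that $|\rho_y|\le\sum_i|\rho_{y_i}|$ for all $y\notin\mathcal E$. If $z\notin\mathcal E$ and $u\ge0$, then $\rho_z(z,u)\le-\delta$. Therefore
$$z\in\mathcal E\ \Rightarrow\ \rho_{y_i}(z,u_z)=0\ \text{ for all }i,\qquad z\notin\mathcal E\ \Rightarrow\ \sum_i|\rho_{y_i}(z,u)|\ge\delta\ \text{ for all }u\ge0.\tag{1}$$

We first count the sets that are $(d,\delta)$-simple for some $\delta>0$. By (1), $z$ belongs to $\mathcal E$ exactly when the system
$$\langle u,v_{y_i}\rangle=M_{zy_i}-\delta\qquad(i=1,\dots,d)$$
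has a solution $u\ge0$. By Carathéodory's theorem and Cramer's rule, this is determined by the signs of the minors of the augmented matrix, of which there are at most $4^d$.

Once $y_1,\dots,y_d$ are fixed, these minors are polynomials of degree at most $d$ in at most $d^2$ variables, namely $\delta$ and the entries of the $v_{y_i}$. Theorem 4 with $q=N4^d$ and $v=d^2$ bounds the number of sets by $N^d(22N4^d)^{d^2}$. For
$$d=d_0:=\lfloor N^{1/3}/2\rfloor,$$
the logarithm of this bound is at most $N/4+o(N)$. Hence there are at most $2^{N/2}$ such sets.

We next fix $\delta=2^{-\ell}$, where $\ell\ge\log N$ is an integer, and take
$$d=d_\ell:=\lfloor\sqrt{N/(10\ell)}\rfloor,$$
provided that $d_\ell\ge k+2$. Round the entries of each $v_{y_i}$ down to multiples of $\theta=\delta/(2d^2)$, and let $\tilde\rho_i$ be the resulting residuals. For $u\in[0,1]^{d'}$ we have $|\tilde\rho_i-\rho_{y_i}|\le d'\theta$.

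Since $2dd'\theta<\delta$, it follows from (1) that $z\in\mathcal E$ exactly when some $u\in[0,1]^{d'}$ satisfies $|\tilde\rho_i(z,u)|\le d'\theta$ for all $i$. Thus the indices $y_i$ and the rounded vectors determine $\mathcal E$. Each rounded entry takes at most $1+2d^2N^22^\ell\le2^{4\ell}$ values. The number of $(d_\ell,2^{-\ell})$-simple sets is therefore at most
$$N^d2^{4\ell d^2}\le2^{5\ell d^2}\le2^{N/2}.$$

Only $\ell\le N$ can occur. We discard all the sets counted above, together with the empty and full sets. Their number is at most $(N+3)2^{N/2}$.

Let $\mathcal E$ be a remaining set. Suppose that $s\le\Phi(N,\epsilon)/30$ and that $(W,H)\in\mathcal F^s_\epsilon$ satisfies $\|M_{\mathcal E}-WH\|_{\max}\le\epsilon/\sqrt N$. For large $N$ we have $4(s+k)\le\sqrt N$, so Lemma 2 applies. With $\ell=\lceil\log(4N/\epsilon)\rceil$, it gives
$$\operatorname{rank}_+(M_{\mathcal E}-2^{-\ell}J)\le3s+2k+3.$$
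Because $\mathcal E$ was not discarded and $\ell\le2\log(N/\epsilon)$, we obtain
$$3s+3k+4>\max\{d_0,d_\ell\}\ge\Phi(N,\epsilon)/9-1.$$
This is impossible for large $N$, since $3s\le\Phi(N,\epsilon)/10$ and $k=o(N^{1/3})$. □

### 3.4 Proof of Theorem 2

We write $P\preceq_sQ$ if $Q-P$ is nonnegative and has nonnegative rank at most $s$. We call $s$ the *cost* of the relation. By Lemma 3, our task is to prove $J\preceq_sKX$ with small $s$ and $K$.

A *rectangle* is a $0/1$ matrix of rank at most one. We use four elementary rules.

- (R1) Relations can be added and chained, and their costs add.
- (R2) If $P\le Q$ and $Q-P$ has at most $s$ distinct rows, then $P\preceq_sQ$.
- (R3) If $P\preceq_sQ$ and $\operatorname{rank}_+B\le s'$, then $B\odot P\preceq_{ss'}B\odot Q$.
- (R4) If $B\le B'$ are rectangles, then $B\preceq_2B'$. In particular, $B\preceq_2J$.

**Lemma 4** There is a bijection $\nu:\{0,1\}^t\to\{1,\dots,2^t\}$ such that the matrix $E_{ww'}=(\nu(w)-\nu(w'))^2$ has nonnegative rank at most $2t$ and satisfies $\Delta\preceq_{4t}E$. Here $\Delta_{ww'}$ is the Hamming distance between $w$ and $w'$.

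*Proof* Let $\zeta_0=0$ and $\zeta_l=(2w_l-1)(2^{l-1}+\zeta_{l-1})$. By induction, for $l\ge1$ the map $(w_1,\dots,w_l)\mapsto\zeta_l$ is a bijection onto the odd integers in $(-2^l,2^l)$. Define $\nu(w)=(\zeta_t+2^t+1)/2$, and let $\zeta_l'$ correspond to $w'$. Then
$$(\zeta_l-\zeta'_l)^2=(\zeta_{l-1}-\zeta'_{l-1})^2+4|\zeta_l||\zeta'_l|\,[w_l\ne w'_l],$$
and hence
$$E_{ww'}=\sum_l|\zeta_l||\zeta_l'|\,[w_l\ne w_l'].$$
Each matrix $[w_l\neq w_l']$ is a sum of two rectangles. Also,
$$|\zeta_l||\zeta'_l|-1=(|\zeta_l|-1)|\zeta'_l|+(|\zeta'_l|-1)$$
has nonnegative rank at most two. Both claims follow. □

The next lemma trades the cost $s$ against the multiplier $K$.

**Lemma 5** Suppose that every row $x$ and every column $y$ carries a label $u(x),u(y)\in\{0,1\}^p$. Let $\Delta_{xy}$ be the Hamming distance between the labels. Let $B_1,\dots,B_q$ be rectangles that vanish wherever $u(x)=u(y)$. Then, for every integer $t\ge1$,
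$$\sum_lB_l\preceq_sq4^t\Delta,\qquad s=O\big(\sqrt{2^pq/t}+2^{p/2}+q\big).$$

*Proof* Let $\tau_l(u)=1$ if some nonzero row of $B_l$ has label $u$, and let $\tau_l(u)=0$ otherwise. By assumption,
$$B_l\le[\tau_l(u(x))=1]\,[\tau_l(u(y))=0].$$
So (R4) gives $B_l\preceq_3[\tau_l(u(x))\ne\tau_l(u(y))]$.

Divide the indices $l$ into $G=\lceil q/t\rceil$ groups of size at most $t$. Let $\nu_c(u)\in[1,2^t]$ be the number that Lemma 4 assigns to the bits $\tau_l(u)$ in group $c$. Then
$$\sum_lB_l\preceq_{7q}E,\qquad E_{xy}=\sum_{c=1}^G\big(\nu_c(u(x))-\nu_c(u(y))\big)^2 .$$

Split each label as $u=(u_1,u_2)$, with lengths $p_1$ and $p_2$, and write $\Delta=\Delta_1+\Delta_2$ accordingly. Put $h=(u_1(y),u_2(x))$ and
$$E'_{xy}=\sum_c\big(\nu_c(h)-\nu_c(u(y))\big)^2 .$$
This matrix is at most $G4^t$, vanishes when $u_2(x)=u_2(y)$, and depends on $x$ only through $u_2(x)$. By (R2),
$$E'\preceq_{2^{p_2}}G4^t\Delta_2.$$

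The entry $(E-E')_{xy}$ is the sum over $c$ of
$$e_c(\xi)=(\nu_c(u(x))-\xi)^2-(\nu_c(h)-\xi)^2,$$
evaluated at $\xi=\nu_c(u(y))$. The function $e_c$ is affine in $\xi$ and is at most $4^t$ on $[0,2^t]$. It vanishes identically when $u_1(x)=u_1(y)$.

Fix $c$ and the value of $u_1(y)$. The corresponding columns of $4^t\Delta_1-e_c$ are then convex combinations of two nonnegative vectors, obtained at $\xi=0$ and $\xi=2^t$. Therefore
$$E-E'\preceq_{2G2^{p_1}}G4^t\Delta_1.$$

Choosing $p_1=\max\{0,\lfloor\frac12\log(2^p/G)\rfloor\}$, we have $2G2^{p_1}+2^{p_2}=O(\sqrt{2^pG}+G)$. Finally, $G4^t\Delta\preceq_{2p}q4^t\Delta$ because $G\le q$. □

We now prove Theorem 2. Let $X=M_{\mathcal E}$. Write $\nu^{-1}(x)=(u(x),w(x))\in\{0,1\}^p$, where $w(x)$ has $\lfloor p/3\rfloor$ bits. Let $\Delta_u$ and $\Delta_w$ be the Hamming distances of the two parts.

The matrix $[w(x)=w(y)]$ is a sum of $q=2^{\lfloor p/3\rfloor}$ rectangles. They vanish wherever $u(x)=u(y)$, because $x\ne y$. By (R2), Lemma 5 and Lemma 4, in this order,
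$$J\preceq[w(x)=w(y)]+\Delta_w\preceq q4^t(\Delta_u+\Delta_w)\preceq q4^tX,$$
at total cost $s=O(\sqrt{N/t}+N^{1/3})$.

Take $t=\lfloor\frac14\log(1/\epsilon)\rfloor$. Then $s=O(\Phi(N,\epsilon))$ and $q4^t\le N\epsilon^{-1/2}$. If $\epsilon\le N^{-C}$ with $C$ large enough, Lemma 3 applies with $\delta=1/(q4^t)$ and $\sigma=N$. □

### 3.5 Proof of Theorem 3

Associate with each row of $U$ its support $A$, and with each column of $V$ its set of zeros $S$. Since $X$ is positive,
$$A\not\subseteq S\quad\text{for every row and every column.}\tag{2}$$
For $R\subseteq\{1,\dots,r\}$, define the matrices
$$Y_R=|(A\setminus S)\cap R|,\qquad\Delta_R=|(A\triangle S)\cap R|.$$
We omit the subscript when $R$ is the whole set. The nonnegative ranks of $Y_R$ and $\Delta_R$ are at most $|R|$ and $2|R|$.

If $U_0$ and $V_0$ are the $0/1$ support matrices of $U$ and $V$, then $Y=U_0V_0$ and
$$X-Y=(U-U_0)V+U_0(V-V_0).$$
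Thus $Y\preceq_{2r}X$, and it suffices to work with $Y$.

For a family $\mathcal Z$ of subsets of $R$, put
$$\Gamma_R(\mathcal Z)=\sum_{Z\in\mathcal Z}[A\cap R\subseteq Z]\,[Z\subseteq S].$$

**Lemma 6** Let $T$ be the complement of $R$, and let $t\ge1$ be an integer. Then
$$\Gamma_R(\mathcal Z)\preceq_s|\mathcal Z|\,Y_T,\qquad s=|\mathcal Z|+2^{|T|},\tag{3}$$
$$J\preceq_s2^r4^t\Delta_R+Y_T,\qquad s=O\big(2^{r/2}t^{-1/2}+2^{|R|/2}+2^{|T|}\big).\tag{4}$$

*Proof* Let $f(Z)=1$ if $Z$ contains the support of some row of $U$, and let $f(Z)=0$ otherwise. Since $[A\cap R\subseteq Z]\le f(Z\cup(A\cap T))$, we have
$$\Gamma_R(\mathcal Z)\preceq_{|\mathcal Z|}\sum_{Z\in\mathcal Z}f(Z\cup(A\cap T))\,[Z\subseteq S].$$
The right-hand side is at most $|\mathcal Z|$ and depends on the row only through $A\cap T$. By (2), it vanishes when $A\cap T\subseteq S$. Now (R2) gives (3).

For (4), (R2) gives $J\preceq_{2^{|T|}}[A\cap T\subseteq S]+Y_T$. The bracket is the sum of the rectangles $[A\cap T=Z]\,[Z\subseteq S]$ over $Z\subseteq T$. By (2), these vanish wherever $A\cap R=S\cap R$. We apply Lemma 5 with the labels $A\cap R$ and $S\cap R$. □

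The relation (4) involves $\Delta_R$, which can be replaced by $2Y_R$ where $|A\cap R|=|S\cap R|$. The next lemma handles the case in which this equality fails in many blocks. If $S$ is larger than $A$ in a block, we may choose the parity of an intermediate set $Z$ there. This freedom makes the family $\mathcal Z$ in (3) smaller.

**Lemma 7** Let $g$ be an integer with $1\le g\le r/49$, and let $t=2^{13g}$. Then $J\preceq_sKY$ with $s=O(r^22^{(r-g)/2})$ and $1\le K\le2^{O(r)}4^t$.

*Proof* Divide $\{1,\dots,r\}$ into two halves whose sizes differ by at most one. Divide each half into $3g$ blocks as evenly as possible. Each block $I_i$ has between $8$ and $r/(6g)+1$ elements. Put $a_i=|A\cap I_i|$ and $b_i=|S\cap I_i|$.

There is a set $\Pi\subseteq\{0,1\}^{3g}$ with $|\Pi|\le4g4^g$ that meets every subcube of dimension $g$. Indeed, $4g4^g$ random points miss a given such subcube with probability at most $e^{-4g}$, and there are at most $3^{3g}<e^{4g}$ subcubes.

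For a half $h$ and $\pi\in\Pi$, let $P_{h,\pi}$ be the entrywise product, over the blocks of that half, of
$$P_i=[\,a_i<b_i,\ \text{ or }\ a_i=b_i\equiv\pi_i\ (\mathrm{mod}\ 2)\,].$$
For a union $R$ of $4g$ blocks and $0\le j\le r$, define the rectangle
$$B_{R,j}=[\,|A\cap R|=j\,]\,[\,|S\cap R|=j\,].$$
We claim that
$$J\le\sum_i[a_i>b_i]+\sum_{R,j}B_{R,j}+\sum_{h,\pi}P_{h,\pi}.\tag{5}$$

Consider a position where the first sum vanishes. If $a_i=b_i$ in at least $4g$ blocks, the second sum is at least one. Otherwise, one half has at least $g$ blocks with $a_i<b_i$. The vectors $\pi$ for which all factors $P_i$ of that half equal one then form a subcube of dimension at least $g$. This subcube meets $\Pi$, which proves (5).

Every term of (5) depends on the row only through $(a_i)_i$. With $x=r/(6g)>8$, this vector takes at most
$$(x+2)^{r/x}\le10^{r/8}\le2^{0.42r}$$
values. By (R2), the relation (5) holds at cost $2^{0.42r}\le2^{(r-g)/2}$. We now bound each of its three sums by a multiple of $Y$.

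*First sum.* We have $[a_i>b_i]\preceq_{2^{|I_i|}}Y_{I_i}$ by (R2). So the first sum is bounded by $Y$ at cost $O(r2^{r/6})$.

*Second sum.* Multiply (4) entrywise by $B_{R,j}$. On this rectangle, $\Delta_R=2Y_R$. Also, $|R|\le2r/3+4g$ and $|T|\le r/3+2g$. Hence (R3) and (R4) give
$$B_{R,j}\preceq2^{r+1}4^tY\quad\text{at cost }O(2^{r/2-6.5g}+2^{r/3+2g}).$$
The number of pairs $(R,j)$ is
$$(r+1)\binom{6g}{2g}\le(r+1)(27/4)^{2g}\le(r+1)2^{5.51g}.$$
Because $g\le r/49$, we have $r/3+7.51g\le(r-g)/2$. The total cost is thus $O(r2^{(r-g)/2})$.

*Third sum.* Fix a half $h$ and number its blocks $I_1,\dots,I_{3g}$. Let $I_0$ consist of $\lfloor g/2\rfloor$ elements of the other half, and now let $R=I_0\cup\dots\cup I_{3g}$. Then $|R|=(r+g)/2+O(1)$.

Fix $\pi\in\Pi$. For $i\ge1$, let $\mathcal Z_i$ be the family of subsets of $I_i$ whose size has parity $\pi_i$. Let $\mathcal Z_0$ be the family of all subsets of $I_0$, and put $P_0=J$. Write
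$$\Gamma_i=\Gamma_{I_i}(\mathcal Z_i),\qquad\mu=\prod_i|\mathcal Z_i|=2^{|R|-3g}.$$

If $P_i=1$ and $A\cap I_i\subseteq S$, then some member of $\mathcal Z_i$ lies between $A\cap I_i$ and $S\cap I_i$. By (R2),
$$P_i\preceq_{2|\mathcal Z_i|}\Gamma_i+Y_{I_i}.\tag{6}$$
Both $\Gamma_i$ and $P_i$ are sums of at most $|\mathcal Z_i|$ rectangles. For $P_i$ with $i\ge1$, this follows by fixing $a_i$ and using $|I_i|+1\le2^{|I_i|-1}$. Therefore
$$Q_i=\Gamma_0\odot\dots\odot\Gamma_{i-1}\odot P_{i+1}\odot\dots\odot P_{3g}$$
is a sum of at most $\mu/|\mathcal Z_i|$ rectangles. Multiplying (6) by $Q_i$ and using (R3), (R4) and $|I_i|\le|\mathcal Z_i|$, we obtain
$$Q_i\odot P_i\preceq_{O(\mu)}Q_i\odot\Gamma_i+\mu Y_{I_i}.$$
These relations can be chained, because $Q_i\odot\Gamma_i=Q_{i+1}\odot P_{i+1}$ for $i<3g$. The result is
$$P_{h,\pi}\preceq_{O(g\mu)}\Gamma_R(\mathcal Z_\pi)+\mu Y_R,$$
where $\mathcal Z_\pi$ consists of the unions $Z_0\cup\dots\cup Z_{3g}$ with $Z_i\in\mathcal Z_i$.

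The families $\mathcal Z_\pi$ are disjoint. Their union $\mathcal Z$ has $|\Pi|\mu=O(g2^{(r-g)/2})$ members. Summing over $\pi$ and then applying (3) once to $\mathcal Z$, we get
$$\sum_\pi P_{h,\pi}\preceq|\mathcal Z|\,Y\quad\text{at cost }O(g|\mathcal Z|+2^{r-|R|})=O(g^22^{(r-g)/2}).$$
Adding the bounds for the three sums completes the proof. □

We now prove the three parts of Theorem 3.

For the first part, take $|R|=\lfloor r/2\rfloor$ and let $\mathcal Z$ consist of all subsets of $R$. By (R2),
$$J\preceq_{2^{|R|}}\Gamma_R(\mathcal Z)+Y_R.$$
Together with (3), this gives $J\preceq2^{|R|}Y$ at cost $O(2^{r/2})$.

For the second part, let $g$ be the largest integer such that $g\le r/49$ and $2^{13g}\le L/4$. If $g\le0$, then $r$ or $L$ is bounded by an absolute constant, and the first part applies. Otherwise we use Lemma 7. Here
$$2^{-g/2}=O(L^{-1/26}+2^{-r/98}),\qquad r^22^{r/2-r/98}=O(2^{0.49r}),$$
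so the cost is as stated.

For the third part, we have $|A|\ge k\ge|S|$. Since
$$2Y-\Delta=(|A|-k)+(k-|S|),$$
it follows that $\Delta_R\preceq_{2r}\Delta\preceq_22Y$. We apply (4) with $|R|=\lceil2r/3\rceil$ and $t=\lfloor L/4\rfloor$. The cost is $O(2^{r/2}L^{-1/2}+2^{r/3})$.

In every case, $Y\preceq_{2r}X$ then gives $J\preceq_sKX$, where $s\le2^{O(r)}$ satisfies the stated bound and $1\le K\le2^{O(r)}2^{L/2}$. Lemma 3 with $\delta=1/K$ and $\sigma=\kappa\sqrt r$ requires
$$2^{-L}\le\frac{1}{5sK\sqrt r}.$$
This holds for $L\ge Cr$ if $C$ is large enough. □

## 4 Application of Theorems 1 and 2 to Modified Multiplicative Update Rules

We consider the eleven error functions in [13, Table 1], with $X$ and $WH$ positive. All of them are nonnegative. The first eight vanish exactly when $WH=X$. The remaining three are the normalized Kullback-Leibler, $\gamma$- and Rényi divergences, which vanish exactly when $WH$ is a positive multiple of $X$.

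In order to guarantee bounded iterates, [13] adds to each of these three a positive multiple of
$$\Big(\sum_{ij}X_{ij}-\sum_{ij}(WH)_{ij}\Big)^2.\tag{7}$$
The resulting functions again vanish exactly when $WH=X$.

**Theorem 5** Let $N$ be a sufficiently large power of two, and let $M$ be the distance matrix. Let $X=M_{\mathcal E}$, where $\mathcal E$ has the property in Theorem 1. For each of the eleven error functions, the original NMF problem attains zero error with inner dimension $2\log N$. For the modified problem, the following statements hold.

1. Let $\epsilon\le N^{-C}$, with $C$ as in Theorem 2. For the first eight error functions, and for the last three with the term (7), the least inner dimension with which zero error is attained is $\Theta(\Phi(N,\epsilon))$.
2. For the last three error functions without the term (7), this least inner dimension is $\Theta(N^{1/3})$ for every $\epsilon>0$.
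3. Let $\epsilon\le1$ and $s\le\Phi(N,\epsilon)/30$. For every modified update rule and every initial point in $\mathcal F_\epsilon^s$, all iterates and all their limit points satisfy $\|X-WH\|_{\max}>\epsilon/\sqrt N$.

*Proof* The statement about the original problem follows from Lemma 4. In the first case, the least inner dimension is $\operatorname{rank}_\epsilon X$, so Theorems 1 and 2 apply.

In the second case, any pair of positive factors can be scaled into $\mathcal F^s_\epsilon$ without changing the error. The least inner dimension is therefore $\operatorname{rank}_{++}X$, which is $\Theta(N^{1/3})$ by Theorems 1 and 2 with $\epsilon\to0$.

The third statement follows from Theorem 1, because the iterates remain in the closed set $\mathcal F_\epsilon^s$. □

The term (7) does not change the optimal value of the original problem, since the scale of $WH$ is free there. For the modified problem with $\epsilon=N^{-C}$, however, it raises the number of components needed for zero error from $\Theta(N^{1/3})$ to $\Theta(\sqrt{N/\log N})$.

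Theorem 5 concerns exact representation. The residual that it guarantees is small, and we do not claim that the update rules find an exact factorization whenever one exists.

## 5 Conclusions

We have studied how many components are needed for an exact factorization when all variables must be at least $\epsilon$. For almost all off-diagonal submatrices $M_{\mathcal E}$ of the distance matrix, this number has been determined up to a constant factor for every $\epsilon\le N^{-C}$. For general positive matrices with $r$ components and nonzero factor entries in $[1,2^r]$, and for $\epsilon\le2^{-Cr}$, the worst-case exponent is $1/2$ exactly when $\log(1/\epsilon)$ is subexponential in $r$.

Two related gaps remain for general factors. We have shown that the worst-case saving is a power of $\log(1/\epsilon)$ until it saturates, but have located this power only between $1/26$ and $1/2$. Likewise, the worst-case exponent of the strict rank has been located only between $1/3$ and $0.49$. Under the condition on zeros in the third part of Theorem 3, the exact values are $1/2$ and $1/3$. In addition, Theorem 1 is proved by counting and does not identify a particular subset $\mathcal E$.
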